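\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{thmMA}{Theorem 3 in \citet{MA}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}

\title{One Layer per Orbit: A Short Proof of Universal Approximation for Narrow Deep Belief Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mont\'ufar and Ay proved that, for $n=2^{b-1}+b$, a Deep Belief Network (DBN) with $\frac{2^n}{2(n-b)}$ hidden layers of width $n$ approximates every distribution on $\{0,1\}^n$. We give a short, self-contained proof without Gray codes. The rotations of a regular $2n$-gon act on the binary vectors, and each hidden layer produces one orbit. The construction works for every $n$, and it uses only $\frac{2^n}{2n}$ hidden layers when $n$ is a power of two. A separate closing argument shows that the minimal depth has order $\frac{2^n}{n^2}$.
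\end{abstract}

\section{Introduction}

This note gives a new proof of the main theorem of \citet{MA}, which settled a conjecture of \citet{LB10}. We start with the definitions and then describe the earlier work.

It is convenient to replace $v\in\{0,1\}^n$ by $x=2v-\one\in X:=\{-1,1\}^n$, where $\one=(1,\ldots,1)$. Affine functions of $v$ and of $x$ are the same. A Restricted Boltzmann Machine (RBM) with $n$ visible and $n$ hidden units gives $(v,h)$ a probability proportional to $\exp(h^TWv+B\cdot v+C\cdot h)$. Taking $B=0$ and summing over $h\in\{0,1\}^n$, we obtain the visible distributions
\begin{equation}\label{rbm}
q(x)\propto\prod_{j=1}^n\bigl(1+e^{f_j(x)}\bigr),
\end{equation}
with arbitrary affine functions $f_1,\ldots,f_n$. A \emph{directed layer} is also given by $n$ arbitrary affine functions $f_i$. On input $x$ its units are independent, and unit $i$ takes the value $1$ with probability $\sigma(f_i(x))$, where $\sigma(u)=1/(1+e^{-u})$. We say that unit $i$ \emph{flips} if it takes the value $-x_i$. Thus
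\begin{equation}\label{flip}
P(\text{unit $i$ flips}\mid x)=\sigma\bigl(-x_if_i(x)\bigr).
\end{equation}
A DBN \citep{HOT} with $L$ hidden layers of width $n$ is an RBM followed by $L-1$ directed layers, with the last layer visible. Let $\D_L$ be the closure of the set of its visible distributions. The DBN is a \emph{universal approximator} if $\D_L$ contains all distributions on $X$. Since $X$ is finite, this is equivalent to approximation in Kullback--Leibler divergence.

How large must $L$ be? \citet{SH} showed that about $3\cdot2^n$ layers of width $n+1$ suffice. Their method, \emph{sharing}, passes part of the mass of one state to another state. \citet{LB10} let different units of a layer share at the same time, and reached $2^n/n$ hidden layers of width $n$ when $n$ is a power of two. The following result gains almost another factor of two.

\begin{thmMA}
If $n=2^{b-1}+b$ for an integer $b\geq1$, then $\frac{2^n}{2(n-b)}$ hidden layers of width $n$ suffice for universal approximation on $\{0,1\}^n$.
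\end{thmMA}

Its proof divides the coordinates into two groups and cuts the cube into $2(n-b)$ sequences made from shifted Gray codes. Two sequences may flip the same bit at the same time only if they are then at adjacent states, because this is what the sharing theorem imported from \citet{LB10} requires. An induction over the hidden units of the RBM initializes the sequences, and a further lemma follows the mass along them. The extensions to non-binary units \citep{M14} and to Markov kernels \citep{MM} also overlay sequences of sharing steps. The recent work of \citet{Sm} concerns exact representation, at the depth used by \citet{SH}.

Our proof lets each unit share at two \emph{antipodal} states instead of two adjacent ones. The weights for this are given by a single formula. Antipodal pairs are also what a natural symmetry of the cube supplies: the map
\[
\tau(x_1,\ldots,x_n)=(-x_n,x_1,\ldots,x_{n-1})
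\]
permutes the $n$ directions cyclically and satisfies $\tau^nx=-x$. So the $2n$ images of one sharing step give every unit exactly one antipodal pair, and a single step determines a whole layer. There are no sequences to construct, synchronize or follow, and all coordinates play the same role. In exchange we have to count the orbits of $\tau$, which takes a few lines with Burnside's lemma. No other outside result enters the proof.

\section{Results}

We say that $L$ layers \emph{fill} a set $S\subseteq X$ if $\D_L$ contains every distribution with support in $S$. We write $F_i$ for the map that negates the $i$-th entry, and call $\{x,F_ix\}$ an \emph{edge}.

\subsection{Restricted Boltzmann Machines}

The observation that one hidden unit can control an edge is due to \citet{MA}, refining \citet{LB08}. We need only a weak form of it, which can be read off from \eqref{rbm} as in \citet{M14}.

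\begin{lemma}\label{top}
One layer fills any union of $n$ disjoint edges $E_1,\ldots,E_n$.
\end{lemma}

\begin{proof}
Since $\D_1$ is closed, it suffices to treat a distribution $p$ whose support is the whole union. Given $\lambda>0$, choose an affine function $g_j$ that equals $\log(\lambda p)$ at the two points of $E_j$. Let $d_j(x)$ count the entries in which $x$ differs from both of these points. This function is affine, zero on $E_j$ and positive elsewhere. For $f_j=g_j-td_j$ and $t\to\infty$, the product in \eqref{rbm} tends to $1+\lambda p(x)$. Normalize and let $\lambda\to\infty$.
\end{proof}

\subsection{Deep Belief Networks}

Our main result contains the theorem quoted in the introduction.

\begin{theorem}[One layer per orbit]\label{main}
Let $n\geq1$, and let $N$ be the number of orbits of $\tau$ on $X$. A DBN with $L\geq N$ hidden layers of width $n$ is a universal approximator. If $n=2^{b-1}+b$ with $b\geq1$, then $N\leq\frac{2^n}{2(n-b)}$. If $n$ is a power of two, then $N=\frac{2^n}{2n}$.
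\end{theorem}

The proof has two components. The first says what one more layer can add to a filled set.

\begin{lemma}[Antipodal sharing]\label{share}
Suppose that $L$ layers fill $S$. Let $A_1,\ldots,A_n$ be disjoint, possibly empty subsets of $S$, each contained in a pair of the form $\{a,-a\}$. Then $L+1$ layers fill $S'=S\cup F_1(A_1)\cup\cdots\cup F_n(A_n)$.
\end{lemma}

\begin{proof}
1. If $A_i\subseteq\{a,-a\}$, give unit $i$ the affine function
\[
f_i(x)=t\bigl(nx_i-a_i\,(a\cdot x)\bigr)+\alpha x_i+\beta .
\]
Then
\[
x_if_i(x)=t\bigl(n-a_ix_i\,(a\cdot x)\bigr)+\alpha+\beta x_i .
\]
For $x\neq\pm a$ we have $|a\cdot x|<n$, so this tends to $+\infty$ with $t$. For $x=\pm a$ it equals $\alpha\pm\beta a_i$, and these are two arbitrary real numbers. By \eqref{flip}, there is a limit of directed layers in which each unit $i$ flips with any prescribed probabilities on $A_i$, including $0$ and $1$, and never flips elsewhere.

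2. Let $p$ have support in $S'$. For each $y\in S'\setminus S$ choose $i$ and $x\in A_i$ with $y=F_ix$, and move the mass $p(y)$ to $x$. The resulting distribution $q$ has support in $S$, so $q\in\D_L$. As the $A_i$ are disjoint, no $x$ is chosen twice. At a chosen $x$ with $q(x)>0$ let unit $i$ flip with probability $p(y)/q(x)$, and allow no other flips. This maps $q$ to $p$. The output of a layer depends continuously on its input distribution and its transition matrix, so $p\in\D_{L+1}$.
\end{proof}

The second component tells us in which order to add the orbits. Let $\zeta=e^{\pi\sqrt{-1}/n}$. We picture a state $x$ as the set $\{x_1\zeta,x_2\zeta^2,\ldots,x_n\zeta^n\}$, that is, as a choice of one endpoint on each of the $n$ diameters of a regular $2n$-gon. Then $\tau$ is the rotation by one vertex, and the sum
\[
s(x)=\sum_{j=1}^nx_j\zeta^j\qquad\text{satisfies}\qquad s(\tau x)=\zeta\,s(x).
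\]
Hence $|s|$ is constant on orbits, and an orbit on which $s\neq0$ has $2n$ elements. The orbit $O_1$ of $\one$ consists of the $2n$ sets of $n$ consecutive vertices.

\begin{lemma}\label{climb}
If $x\notin O_1$, then $|s(F_jx)|>|s(x)|$ for some $j$.
\end{lemma}

\begin{proof}
Since $s(F_jx)=s(x)-2x_j\zeta^j$, we have
\[
|s(F_jx)|^2=|s(x)|^2+4-4\operatorname{Re}\bigl(x_j\zeta^j\,\overline{s(x)}\bigr).
\]
If no $j$ increases $|s|$, then $s(x)\neq0$ and all $n$ vertices of $x$ lie in the open half-plane $\operatorname{Re}(z\,\overline{s(x)})>0$. This half-plane contains at most $n$ vertices of the polygon, and they are consecutive. So $x\in O_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
1. \emph{Construction.} The orbit $O_1$ is the union of the $n$ disjoint edges $\{\tau^{2i}\one,\tau^{2i+1}\one\}$, $0\leq i<n$, so one layer fills it by Lemma~\ref{top}. List the other orbits as $O_2,\ldots,O_N$ in order of non-increasing $|s|$.

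Suppose that $k-1$ layers fill $S=O_1\cup\cdots\cup O_{k-1}$, and take $x\in O_k$. Lemma~\ref{climb} gives a neighbor $a=F_jx$ with $|s(a)|>|s(x)|\geq0$. The orbit of $a$ therefore lies in $S$ and has $2n$ elements. With indices modulo $n$, it splits into the disjoint pairs
\[
A_{j+i}=\{\tau^ia,-\tau^ia\},\qquad 0\leq i<n .
\]
Since $F_{j+i}\tau^i=\tau^iF_j$, we have $F_{j+i}(A_{j+i})=\{\tau^ix,-\tau^ix\}$, and the union of these sets is $O_k$. By Lemma~\ref{share}, $k$ layers fill $S\cup O_k$. Thus $N$ layers fill $X$. So does any larger number, by Lemma~\ref{share} with all $A_i$ empty.

2. \emph{Count.} By Burnside's lemma, $2nN$ is the sum, over the $2n$ rotations, of the number of states they fix. A rotation of even order fixes none, because $x\mapsto-x$ is one of its powers. A rotation of odd order $d$ permutes the diameters in cycles of length $d$, so it fixes at most $2^{n/d}$ states. It is also an even power of $\tau$, so there are at most $n$ rotations of odd order. Separating the identity from those with $d\geq3$ gives
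\[
2nN\leq2^n+n\,2^{n/3}.
\]
If $n$ is a power of two, only the identity has odd order, and $2nN=2^n$.

Now let $n=m+b$ with $m=2^{b-1}$. Then $n\leq2m$ and $m\leq b\,2^{m/3}$. (The latter is clear for $b=1$ and follows from $3(b-2)\leq2^{b-1}$ for $b\geq2$.) Hence
\[
2nN\leq2m\,2^m+2m\,2^{2m/3}\leq2m\,2^m+2b\,2^m=2n\,2^m,
\]
that is, $N\leq2^m=\frac{2^n}{2(n-b)}$.
\end{proof}

For $n=2,4,7,12$ the construction uses $N=1,2,10,172$ hidden layers, where \citet{MA} use $2,4,16,256$. For $n=4$, for example, the RBM fills the eight states
\[
\pm({+}{+}{+}{+}),\quad\pm({-}{+}{+}{+}),\quad\pm({-}{-}{+}{+}),\quad\pm({-}{-}{-}{+}),
\]
and flipping the entries $2,3,4,1$, respectively, gives the other eight. After their Lemma~4, Mont\'ufar and Ay explain why $2n$ sharing steps per layer are hard to arrange with Gray codes. Theorem~\ref{main} attains this number whenever $n$ is a power of two.

The combinatorial tools have precedents. \citet{MA} already use cyclic shifts to spread the flips over different units. \citet{Ber} broadcast on the hypercube by running through the classes of the ordinary cyclic shift. The map $\tau$ is the complemented cycling register, whose number of cycles is classical \citep{Gol}. The use of a sum of roots of unity to study shifts of binary words comes from \citet{Myk}.

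\subsection{A Remark on the Minimal Depth}

The proof of the main theorem is complete, and nothing below is needed for it. By counting parameters, \citet{MA} show that universality requires at least $\frac{2^n-1-n}{n(n+1)}$ hidden layers. This order is attained if their shifted copies are combined with sharing on Hamming balls.

\begin{proposition}\label{order}
For $n\geq3$, some DBN of width $n$ with at most $9\cdot\frac{2^n}{n^2}+5\cdot2^{2n/3}$ hidden layers is a universal approximator.
\end{proposition}

\begin{proof}
1. Fix a state $y$ and a unit $i$. Let $\delta_l(x)=(1-x_ly_l)/2$, and put
\[
f_i=y_i\Bigl(t\Bigl(\sum_{l\neq i}\delta_l-1-n\delta_i\Bigr)+\sum_{l\neq i}\gamma_l\delta_l\Bigr).
\]
As $t\to\infty$, the value $x_if_i(x)$ tends to $-\infty$ at $y$, equals $\gamma_l$ at $F_ly$ for $l\neq i$, and tends to $+\infty$ elsewhere. So in the limit unit $i$ flips surely at $y$, with arbitrary probabilities at these $n-1$ neighbors, and never elsewhere.

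2. Choose a power of two $k+1$ in $(n/3,2n/3]$, let $r=n-k$, and write $X=\{\pm1\}^k\times\{\pm1\}^r$. Adding one state at a time with Lemma~\ref{share}, we fill $\{\pm1\}^k\times\{\one\}$ with $2^k$ layers. Since $k+1$ is a power of two, $\{\pm1\}^k$ can be partitioned into $2^k/(k+1)$ Hamming balls of radius one \citep{Ham}. We treat these in groups $B_1,B_2,\ldots$ of at most $r$ balls.

Let $\rho$ be the ordinary cyclic shift of $\{\pm1\}^r$. For each group, run through the vectors $w\in\{\pm1\}^r\setminus\{\one\}$ by increasing number of negative entries. We add the sets $B_j\times\{\rho^jw\}$, for all $j$ at once, with two layers. Obtain $w'$ from $w$ by changing one $-1$ to $1$. The disjoint sets $B_j\times\{\rho^jw'\}$ lie in the set filled so far, and each is carried to its target by a different unit. Give these units the functions of item~1, with $y$ the center of the respective set. As in item~2 of the proof of Lemma~\ref{share}, one layer then fills the enlarged set except for these centers, whose whole mass is flipped. A second layer restores the centers from their images, by Lemma~\ref{share}.

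3. The number of hidden layers is at most
\[
2^k+2^{r+1}\Bigl\lceil\frac{2^k}{(k+1)r}\Bigr\rceil\leq\frac{2^{n+1}}{(k+1)r}+2^k+2^{r+1}.
\]
The claim follows from $(k+1)r\geq2n^2/9$, $k<2n/3$ and $r<2n/3+1$.
\end{proof}

\section{Conclusion}

The bound $\frac{2^n}{2(n-b)}$ follows from one symmetry of the cube. The RBM fills the orbit of $\one$ under $\tau$, and every directed layer adds another orbit, with each unit serving one antipodal pair. The special form of $n$ plays no part in the construction and appears only in the final numerical comparison.

Proposition~\ref{order} improves on Theorem~\ref{main} only for large $n$. Together with the parameter count, it places the minimal number of hidden layers between $(1-o(1))\frac{2^n}{n^2}$ and $(9+o(1))\frac{2^n}{n^2}$. We do not know whether the lower constant can be attained.

\end{document}
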